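# Separating Graphs with White Noise: A Shorter Proof via Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kanatsoulis and Ribeiro proved that a graph neural network (GNN) with white random input can separate any two graphs with different eigenvalues. Their argument inverts a Vandermonde system to build an eigenspace projector, and the standard alternative goes through Newton's identities. We give a proof of a few lines that needs neither. The filter has one zero at each eigenvalue that occurs more often in the second graph than in the first. The difference of the total output variances is then a sum of nonnegative terms, at least one of which is positive. The same filter settles the deterministic versions of the theorem, and it is as short as possible on an infinite family of pairs.

## 1. Introduction

A message-passing GNN with constant input separates no more graphs than the Weisfeiler-Lehman (WL) test (Xu et al., 2019; Morris et al., 2019). Kanatsoulis and Ribeiro (2022), cited below as KR, showed that a different uninformative input removes this barrier. They filter white noise on the graph and record the variance at each node. Their main result, Theorem 4.1, says that these equivariant features can separate every pair of graphs with different spectra. Their Theorems 5.2 and 6.2 restate it for deterministic architectures.

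This note addresses the following question.

**Problem definition:** *For two graphs with different spectra, can one write down a filter whose ability to separate them is evident from signs alone?*

The answer is yes. A variance is a square, and the existing arguments make no use of this. They first find a separating polynomial, and then take a further step to realize it with squares. We start from the square. It cannot change the sign of a term, so it is enough to delete the terms whose sign is wrong.

The contributions are the following.

- **(C1)** We prove the main theorem of KR with one module and an explicit filter, for all real symmetric graph operators and all white inputs.
- **(C2)** We obtain both deterministic versions from the same filter.
- **(C3)** We apply the argument to prescribed inputs. This recovers two of the three cases of Theorem 2.2 of KR, and we give a counterexample to the third.
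- **(C4)** We show that the degree of the filter is optimal on a family of WL-indistinguishable pairs.

**Related work:** The proof in KR (Appendices D and E) selects an eigenvalue at which the spectra differ. A Vandermonde determinant provides a filter equal to one there and to zero on the rest of both spectra. This filter is identified with a projector, missing eigenvalues and unequal multiplicities are treated separately, and idempotence carries the conclusion over to the variance. Jüttner and Madarasi (2023, Theorem 4) also use Vandermonde systems to show that walk counts determine the spectrum.

The shortest alternative we know in the literature rests on the fact that the traces of the first $N$ powers of an $N\times N$ matrix determine its spectrum (van Dam and Haemers, 2003; Dawar et al., 2016, Proposition 1). That fact contains the difficulty, and it is proved with Newton's identities. A folklore substitute isolates a dominant eigenvalue as the power tends to infinity. Remark 3.2 compares these routes with ours.

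**Squares with prescribed zeros:** The device we use is classical in other settings. Squaring a polynomial with chosen real zeros shows that an $n$-point quadrature rule cannot be exact in degree $2n$ (Stoer and Bulirsch, 2002, Section 3.6). It also underlies the neighborliness of cyclic polytopes (Gale, 1963) and its use in nonnegative sparse recovery (Donoho and Tanner, 2005). The variance formula and the summation over nodes both appear in KR, and together they form the identity behind the trace estimator of Hutchinson (1989). Our contribution is to apply the classical device to the difference of two spectra.

## 2. On graphs with different eigenvalues

Let $\mathcal G,\hat{\mathcal G}$ be graphs on $N$ nodes with real symmetric operators $S,\hat S$, for instance their adjacency matrices. For $\lambda\in\mathbb R$, let $m_\lambda$ and $\hat m_\lambda$ be the multiplicities of $\lambda$ in $S$ and $\hat S$. The multiplicity is zero when $\lambda$ is not an eigenvalue. Sums over $\lambda$ run over the set $\mathcal E$ of all eigenvalues of $S$ or $\hat S$, and we put $q=|\mathcal E|$. In this notation, the hypothesis of KR reads as follows.

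**Assumption 2.1.** For some $\lambda$, $m_\lambda\ne\hat m_\lambda$.

A graph filter is a real polynomial $h(t)=\sum_{k=0}^{K-1}h_kt^k$, which acts on signals through the matrix $h(S)$. The standard GNN module is

$$Y=\sigma\Big(\sum_{k=0}^{K-1}S^kXH_k\Big). \tag{1}$$

Here $\sigma$ acts entrywise and may be the ReLU, the leaky ReLU, the hyperbolic tangent or the identity. A GNN *separates* the two graphs, or gives them nonisomorphic representations, if its outputs satisfy $Y\neq\Pi\hat Y$ for every permutation matrix $\Pi$.

## 3. Filtering white noise

Let $x$ be a white input, so that $\mathbb E[x]=0$ and $\mathbb E[xx^T]=\nu I$ with $\nu>0$. The stochastic module of KR returns the vector of node variances

$$y=\operatorname{var}[h(S)x]=\nu\operatorname{diag}\big(h(S)^2\big). \tag{2}$$

This output is equivariant, since replacing $S$ by $\Pi S\Pi^T$ replaces $y$ by $\Pi y$. Summing over the nodes of each graph and subtracting gives

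$$\mathbf 1^Ty-\mathbf 1^T\hat y=\nu\sum_\lambda(m_\lambda-\hat m_\lambda)\,h(\lambda)^2. \tag{3}$$

A term of (3) can be negative only where $m_\lambda<\hat m_\lambda$. We put a zero at each such point:

$$\boxed{\,h(t)=\prod_{\mu:\ m_\mu<\hat m_\mu}(t-\mu).\,} \tag{4}$$

**Theorem 3.1** (KR, Theorem 4.1, with an explicit filter). *Under Assumption 2.1, the module (2) with the filter (4) satisfies $\mathbf 1^Ty>\mathbf 1^T\hat y$. In particular, it separates $\mathcal G$ and $\hat{\mathcal G}$.*

Appendix A contains the whole proof, including the derivation of (2) and (3).

We write $s$ for the degree of (4), so $s\le N$. Exchanging the two graphs gives a filter with a disjoint set of zeros in $\mathcal E$. The graphs can therefore be named so that $s\le q/2$. The interpolating filter of KR has degree $q-1$.

**Remark 3.2.** All the proofs discussed here express a trace as a sum over eigenvalues. They differ in what else they need.

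| Route | Finding a separating polynomial | Realizing it as a variance |
|---|---|---|
| KR | Vandermonde determinant, projectors, two cases | idempotence of projectors |
| Power sums | Newton's identities, characteristic polynomial | polarization |
| Dominant eigenvalue | cancellation of common eigenvalues, a limit | shift of the spectrum, even powers |
| This note | the product (4) | no further step |

The interpolation proof can itself be trimmed to nearly the length of ours, by writing its filter as a product and inserting it in (3). It must still cancel all eigenvalues but one, including those on which the graphs agree. The sign argument shows that this is unnecessary. The longer route through Newton's identities does give something extra, namely a filter of degree at most $\lceil N/2\rceil$, but the theorem of KR asserts no degree bound.

The filter (4) depends on the pair of graphs, as does the one in KR. This dependence is easy to remove.

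**Corollary 3.3.** *Fix $N$ and use adjacency matrices as operators. For Lebesgue-almost every $(h_0,\dots,h_N)\in\mathbb R^{N+1}$, the module (2) separates all pairs of $N$-node graphs that satisfy Assumption 2.1.*

## 4. The deterministic modules

KR give two ways to dispense with the noise. The first is the diagonal module

$$y=\sigma\Big(\sum_{k=0}^{K-1}g_k\operatorname{diag}(S^k)\Big). \tag{5}$$

The second is the standard module (1) with the closed-walk input

$$X=\big[\operatorname{diag}(S^0),\dots,\operatorname{diag}(S^{D-1})\big]. \tag{6}$$

Both can compute $\operatorname{diag}(h(S)^2)$, so both inherit Theorem 3.1.

**Theorem 4.1** (KR, Theorems 5.2 and 6.2). *Let Assumption 2.1 hold and put $L=\min\{2s+1,q\}$. With suitable weights, each of the following separates $\mathcal G$ and $\hat{\mathcal G}$:*

1. *one module (5), for any $K\ge L$;*
2. *one module (1) with input (6), for any $D\ge L$;*
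3. *either of these followed by any number of layers (1).*

The statements in KR leave $K$ and $D$ unspecified, and their proof uses $q$ coefficients. Since $L\le q$, our networks are never larger.

## 5. GNNs with prescribed input

The sign argument works for any nonnegative weights in place of the multiplicities. Given signals $X,\hat X\in\mathbb R^{N\times D}$, define

$$w_\lambda=\|P_\lambda X\|_F^2,\qquad \hat w_\lambda=\|\hat P_\lambda\hat X\|_F^2,$$

where $P_\lambda$ and $\hat P_\lambda$ are the orthogonal projections onto $V_\lambda=\ker(S-\lambda I)$ and $\hat V_\lambda=\ker(\hat S-\lambda I)$.

**Theorem 5.1.** *One module (1) with suitable weights separates $\mathcal G$ and $\hat{\mathcal G}$ if*

1. *$X$ is not a row permutation of $\hat X$, or*
2. *$w_\lambda\ne\hat w_\lambda$ for some $\lambda$.*

Theorem 2.2 of KR lists three sufficient conditions. Its first is condition 1 above. Its second asks for an eigenvalue $\lambda$ of $S$ alone whose eigenspace is not orthogonal to $X$. Then $w_\lambda>0=\hat w_\lambda$, so condition 2 applies.

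Its third asks for a common eigenvalue $\lambda$ with $m_\lambda\ne\hat m_\lambda$ such that $X$ is not orthogonal to the set

$$\{u+v:\ u\in V_\lambda,\ v\in\hat V_\lambda,\ u,v\notin V_\lambda\cap\hat V_\lambda\}.$$

Appendix C.2 shows that this is not sufficient, and condition 2 serves as a replacement. The main theorem of KR is unaffected.

## 6. Examples

Table 1 evaluates (4) on three pairs. The first is the pair in Figure 1 of KR. In the last, the spectra differ only in their multiplicities.

*Table 1. Total variances for $\nu=1$. Bracketed exponents denote multiplicities.*

| $\mathcal G$ and its spectrum | $\hat{\mathcal G}$ and its spectrum | $h(t)$ | $\mathbf 1^Ty$ | $\mathbf 1^T\hat y$ |
|---|---|---|---|---|
| prism: $3,\,1,\,0^{[2]},\,-2^{[2]}$ | $K_{3,3}$: $3,\,0^{[4]},\,-3$ | $t(t+3)$ | 348 | 324 |
| $2C_3$: $2^{[2]},\,-1^{[4]}$ | $C_6$: $2,\,1^{[2]},\,-1^{[2]},\,-2$ | $(t-1)(t+2)$ | 48 | 24 |
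| $2K_2\cup K_1$: $1^{[2]},\,0,\,-1^{[2]}$ | $K_2\cup3K_1$: $1,\,0^{[3]},\,-1$ | $t$ | 4 | 2 |

The second row begins a family of 2-regular, hence WL-indistinguishable, pairs on which the filter cannot be shortened.

**Proposition 6.1.** *Let $n\ge3$, $\mathcal G=2C_n$ and $\hat{\mathcal G}=C_{2n}$, with adjacency operators. The filter (4) has degree $\lceil n/2\rceil$, and no module (2) with a filter of smaller degree separates the two graphs.*

## 7. Conclusion

The total variance of filtered white noise is a sum of squares weighted by eigenvalue multiplicities. Once the filter silences the eigenvalues that the second graph has in excess, the first graph has strictly larger total variance. This observation proves the main theorem of KR and its deterministic forms. Cospectral graphs lie outside that theorem, and the separate results on them in the appendix of KR are not treated here.

## A. Proof of Theorem 3.1

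The vector $h(S)x$ has covariance $h(S)(\nu I)h(S)^T=\nu h(S)^2$. Its variances therefore add up to $\nu\operatorname{tr}h(S)^2=\nu\sum_\lambda m_\lambda h(\lambda)^2$. The same holds for $\hat S$, so

$$\mathbf 1^Ty-\mathbf 1^T\hat y=\nu\sum_\lambda(m_\lambda-\hat m_\lambda)\,h(\lambda)^2 .$$

By (4), the real number $h(\lambda)$ is zero exactly when $m_\lambda<\hat m_\lambda$. Thus no term is negative, and every term with $m_\lambda>\hat m_\lambda$ is positive. Such a term exists, because the two lists of multiplicities differ and both add up to $N$. Hence $\mathbf 1^Ty>\mathbf 1^T\hat y$, and $y$ is not a permutation of $\hat y$. $\square$

## B. Proof of Corollary 3.3 and Theorem 4.1

### B.1. Corollary 3.3

For a fixed pair of graphs, (3) is a polynomial in $(h_0,\dots,h_N)$. It is not identically zero, by Theorem 3.1 and the bound $s\le N$. Its zero set therefore has measure zero. There are finitely many pairs of $N$-node graphs, so the union of these zero sets has measure zero as well. $\square$

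### B.2. Theorem 4.1

Let $h$ be the filter (4), and let $g$ be the remainder of $h^2$ on division by $\prod_{\lambda\in\mathcal E}(t-\lambda)$. Then $\deg g<L$. Since $g$ and $h^2$ agree on $\mathcal E$, we have $g(S)=h(S)^2$ and $g(\hat S)=h(\hat S)^2$. By (2) and Theorem 3.1, the vectors

$$a=\operatorname{diag}(g(S)),\qquad \hat a=\operatorname{diag}(g(\hat S))$$

are nonnegative and are not permutations of each other. Each allowed $\sigma$ maps $[0,\infty)$ injectively into itself, so both properties survive any number of applications of $\sigma$.

Pad the coefficient vector of $g$ with zeros as needed. With these coefficients, (5) outputs $\sigma(a)$. So does (1) with input (6), when $H_0$ is this coefficient vector and all other $H_k$ vanish. A further layer with $H_0=1$ and all other weights zero applies $\sigma$ once more. This proves all three claims. $\square$

## C. Proof of Theorem 5.1 and a counterexample

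### C.1. Theorem 5.1

We first find a filter $h$ for which $Z=h(S)X$ is not a row permutation of $\hat Z=h(\hat S)\hat X$. Under condition 1, take $h=1$.

Under condition 2, name the graphs so that $w_\lambda>\hat w_\lambda$ for some $\lambda$. Take $h(t)=\prod_{\mu:\,w_\mu<\hat w_\mu}(t-\mu)$, where an empty product is $1$. Distinct eigenspaces of a symmetric matrix are orthogonal, so

$$\|Z\|_F^2-\|\hat Z\|_F^2=\sum_\lambda(w_\lambda-\hat w_\lambda)\,h(\lambda)^2 .$$

No term is negative and at least one is positive. Row permutations preserve the Frobenius norm, so $h$ has the required property.

Now put $H_k=h_k[I,\,-I]$ in (1). The output is $[\sigma(Z),\sigma(-Z)]$. For each allowed $\sigma$, the map $z\mapsto(\sigma(z),\sigma(-z))$ is injective. A row permutation matching the two outputs would therefore match $Z$ and $\hat Z$, which is impossible. $\square$

### C.2. The third condition in Theorem 2.2 of KR

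Take the nodes $1,\dots,7$, adjacency operators, and $X=\hat X=\mathbf 1$. Let $\mathcal G$ be a cycle on $\{1,\dots,6\}$ with node 7 isolated. Let $\hat{\mathcal G}$ consist of triangles on $\{2,3,4\}$ and $\{5,6,7\}$ with node 1 isolated.

The eigenspace $V_2$ is spanned by the indicator $u$ of the cycle, and $\hat V_2$ is spanned by the indicators $v,v'$ of the triangles. Thus $m_2=1$ and $\hat m_2=2$. Every vector of $\hat V_2$ vanishes at node 1, so $V_2\cap\hat V_2=\{0\}$. Since $\mathbf 1^T(u+v)=9\neq0$, the third condition holds.

On either graph, suppose a signal has the row $\alpha$ at all six nodes of degree two and the row $\beta$ at the isolated node. A layer (1) turns it into a signal of the same form, with rows $\sigma(\sum_k2^k\alpha H_k)$ and $\sigma(\beta H_0)$. These rows do not depend on which graph is used. By induction on the depth, every GNN built from (1) gives outputs that agree after exchanging nodes 1 and 7. No such GNN separates the graphs. $\square$

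## D. Proof of Proposition 6.1

The distinct eigenvalues of $C_{2n}$ are $\theta_j=2\cos(\pi j/n)$ for $0\le j\le n$. The eigenvalues of $2C_n$ are the $\theta_j$ with $j$ even, each with twice its multiplicity in $C_{2n}$. The zeros of (4) are therefore the $\theta_j$ with $j$ odd, and there are $\lceil n/2\rceil$ of them.

On a cycle of length at least $n$, a walk of length $k<n$ is closed exactly when it takes equally many steps in the two directions. Hence $\operatorname{diag}(S^k)=\operatorname{diag}(\hat S^k)$ for all $k<n$. If a filter $p$ has degree less than $\lceil n/2\rceil$, then $\deg p^2<n$, and (2) gives $y=\hat y$. $\square$
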